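# Accelerated Interior Gradient Methods beyond Bregman Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth convex minimization, the interior gradient method has an $O(k^{-1})$ efficiency estimate whenever its proximal distance is strongly convex and has an induced distance that is finite up to the boundary. The improved interior gradient algorithm (IGA) of Auslender and Teboulle has an $O(k^{-2})$ estimate, but it was derived for Bregman distances only. We ask whether acceleration extends to the whole class. For IGA itself the answer is negative. For an explicit distance on the nonnegative orthant and any step-size parameter, its worst-case error after $N$ steps, in dimension at most $N$, is at least of order $1/N$. The answer becomes positive if one coefficient of IGA is doubled and the step-size parameter is halved. More precisely, for a relaxation factor $\rho\ge1$, the largest step-size parameter that accelerates the whole class is $(\rho-1)\sigma/(\rho^2L)$ up to an absolute constant. Here $\sigma$ is the modulus of strong convexity and $L$ is the Lipschitz constant of the gradient. The positive result also covers $\varphi$-divergences and logarithmic-quadratic distances outside the usual parameter ranges.

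**Key words.** convex optimization, interior gradient algorithms, proximal distances, $\varphi$-divergences, acceleration, worst-case efficiency

**AMS subject classifications.** 90C25, 90C30, 90C60

## 1. Introduction.

Let $C\subset\mathbb R^n$ be open and convex, let $\mathcal V$ be an affine subspace that meets $C$, and consider the problem

$$\text{(M)}\qquad f_*=\inf\{f(x)\mid x\in\overline C\cap\mathcal V\}.$$

Here $f$ is proper, lower semicontinuous (lsc), convex, and differentiable on $C\cap\mathcal V$. We assume that, for some norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$,

$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|\quad\forall x,y\in C\cap\mathcal V.$$

Interior gradient methods treat the constraint through a proximal distance $d$ and the map

$$u(v,a)=\operatorname{argmin}\{\langle v,x\rangle+d(x,a)\mid x\in\mathcal V\},\tag{1.1}$$

whose values lie in $C$. Auslender and Teboulle [3] showed that, for $\sigma$-strongly convex $d(\cdot,a)$, the iteration $x^{k+1}=u(\lambda\nabla f(x^k),x^k)$ can be analyzed from a single inequality,

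$$\langle x-b,\nabla_1d(b,a)\rangle\le H(x,a)-H(x,b).\tag{1.2}$$

The function $H$ is called the induced distance. When (1.2) holds for all $x\in\overline C$, they obtain an $O(k^{-1})$ estimate. In their last section they take $d=H$ to be a Bregman distance, and obtain an $O(k^{-2})$ estimate for an algorithm called IGA. This algorithm is the case $\rho=1$, $\lambda=\sigma/L$ of the scheme

$$\begin{aligned}
y^k&=(1-\alpha_k)x^k+\alpha_kz^k,\\
z^{k+1}&=u\big(\lambda\alpha_k^{-1}\nabla f(y^k),\,z^k\big),\\
x^{k+1}&=y^k+\rho\,\alpha_k(z^{k+1}-z^k),
\end{aligned}\tag{1.3}$$

where $\alpha_k\sim2/k$. The scheme makes sense for every $d$. This suggests the question studied here: *is an induced distance enough for acceleration?*

**1.1. Motivation and related works.** The induced distance serves to cover distances that are not of Bregman type. The main examples are the $\varphi$-divergences [16], which generate multiplicative algorithms such as those in [8], and the logarithmic-quadratic distance [2, 4]. Gradient iterations with such distances remain in use; see [18].

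The accelerated methods that descend from IGA work with Bregman distances [6, 11, 13, 17, 19]. The usual analysis relies on the three point identity. This identity adds the term $-H(b,a)$ to the right-hand side of (1.2), and that term absorbs the quadratic error of the descent lemma. For a general pair $(d,H)$ there is no such term.

One can return to the Bregman setting in two obvious ways, and each has a cost. Taking steps with $H$ in place of $d$ changes the subproblem. For the logarithmic-quadratic distance, $H$ is Euclidean, so the iterates no longer stay in $C$. Using $d(\cdot,x^0)$ as a fixed kernel in a dual averaging method gives an estimate involving $d(x^*,x^0)$. For logarithmic distances this quantity is infinite at boundary solutions. We know of no $O(k^{-2})$ estimate based on (1.2) and strong convexity alone, and of no earlier study of whether IGA has one.

Several of our tools come from other settings. An enlarged step of the form $x^{k+1}=y^k+\rho\alpha_k(z^{k+1}-z^k)$ is used by Fercoq and Richtárik [9] to compensate for the sampling of coordinates, and they observe that it preserves feasibility. Paying for the error of a mirror step with the decrease of a primal step is the principle of linear coupling [1]. Our counterexample uses the interpolation theorem of Taylor, Hendrickx, and Glineur [15]. Interpolation of a prescribed trajectory was used in [10] to disprove acceleration of the heavy-ball method.

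The failure that we exhibit is distinct from the lower bound of [7], where $f$ is only relatively smooth. It is also distinct from the accumulation of computational errors [14], since all our steps are exact.

**1.2. Main contributions and summary of results.** In section 2 we prove that (1.3), suitably initialized, has an $O(k^{-2})$ estimate for every $\sigma$-strongly convex distance satisfying (1.2) on $\overline C$, provided that

$$\lambda\le\frac{2(\rho-1)}{\rho^2}\,\frac{\sigma}{L}.\tag{1.4}$$

For $\rho=2$ the bound is twice that of [3, Theorem 5.2], and the work per iteration is the same. The proof allows a defect in (1.2). In section 3 we use this to remove one of the two inequalities usually imposed on the kernel of a $\varphi$-divergence.

Condition (1.4) allows no step when $\rho=1$. Section 4, which is the main technical part, shows that this is not an artifact of the proof. We fix an explicit distance on the orthant and any $\lambda>0$. For each large $N$ we construct a problem on which IGA starts with an error $O(N^{-2})$ and has an error at least of order $N^{-1}$ after $N$ steps. The induced distance to a solution stays bounded independently of $N$. We then show that, for every $\rho\ge1$, condition (1.4) is sharp up to an absolute constant among guarantees that are uniform in the distance and the dimension.

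**1.3. Notation.** As in [3], $\mathcal D(C)$ is the set of functions $d\ge0$ with the following properties for each $a\in C$: the function $d(\cdot,a)$ is proper, lsc, convex, level bounded, and $C^1$ on $C$; its domain lies in $\overline C$; its subdifferential has domain $C$; and $d(a,a)=0$. The solution set of (M) is $X_*$. The Kullback–Leibler distance is

$$K(x,y)=\sum_j\big(x_j\log(x_j/y_j)+y_j-x_j\big).$$

## 2. A general framework for accelerated interior gradient methods.

We first weaken (1.2) slightly.

**Definition 2.1.** *Let $S$ be $C$ or $\overline C$, and let $\theta\ge0$. We write $(d,H)\in\mathcal F_\theta(S)$ if $d\in\mathcal D(C)$, $H:S\times C\to\mathbb R_+$ vanishes on the diagonal, and*

$$\langle x-b,\nabla_1d(b,a)\rangle\le H(x,a)-H(x,b)+\theta\langle b-a,\nabla_1d(b,a)\rangle\quad\forall a,b\in C,\ x\in S.\tag{2.1}$$

The classes $\mathcal F(C)$ and $\mathcal F(\overline C)$ of [3] are contained in $\mathcal F_0(C)$ and $\mathcal F_0(\overline C)$, respectively. We make two assumptions on $d$.

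(A1) For all $v\in\mathbb R^n$ and $a\in C\cap\mathcal V$, problem (1.1) has a unique solution, and it lies in $C$.

(A2) There is $\sigma>0$ such that $\langle\nabla_1d(b,a),b-a\rangle\ge\sigma\|b-a\|^2$ for all $a,b\in C\cap\mathcal V$.

Both hold if every $d(\cdot,a)$ is $\sigma$-strongly convex on $C\cap\mathcal V$; see [3, section 4.2.1].

**Relaxed interior gradient algorithm (RIGA).**

*Step 0.* Choose $x^0=z^0\in C\cap\mathcal V$, $\rho\ge1$, and $\lambda,c>0$ with

$$\lambda c\,\rho(\rho-1)\le1.\tag{2.2}$$

Set $A_0=1/c$.

*Step $k$.* Let $\alpha_k\in(0,1)$ solve $A_k\alpha_k^2=\lambda(1-\alpha_k)$. Set $A_{k+1}=A_k/(1-\alpha_k)$, and compute $y^k,z^{k+1},x^{k+1}$ by (1.3).

The numbers $1/A_k$ are the $c_k$ of [3]. The definition gives

$$A_{k+1}\alpha_k^2=\lambda,\qquad A_{k+1}-A_k=A_{k+1}\alpha_k=\lambda/\alpha_k.\tag{2.3}$$

Hence $\alpha_k$ decreases and $\sqrt{A_{k+1}}-\sqrt{A_k}\ge\sqrt\lambda/2$, so that $A_k\ge\lambda k^2/4$. Condition (2.2) is equivalent to $\rho\alpha_0\le1$.

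The following lemma, a version of an observation in [9], shows that RIGA is well defined and interior.

**Lemma 2.1.** *For any points $z^0,z^1,\dots$, with $x^0=z^0$, the first and third lines of (1.3) give $x^k,y^k\in\operatorname{conv}\{z^0,\dots,z^k\}$.*

*Proof.* Set $\tau_k=\rho\alpha_k$ and $\tau_{-1}=1$. This sequence is nonincreasing. Suppose that $x^k$ is a convex combination of $z^0,\dots,z^k$ with weight $\tau_{k-1}$ on $z^k$, as is the case for $k=0$. Then $y^k$ is such a combination with weight $\alpha_k+(1-\alpha_k)\tau_{k-1}\ge\tau_k$ on $z^k$. The point $x^{k+1}$ is obtained by moving the weight $\tau_k$ from $z^k$ to $z^{k+1}$, which completes the induction. □

**Theorem 2.1.** *Let $(d,H)\in\mathcal F_\theta(S)$ satisfy (A1) and (A2), and let $\{x^k\}$ be generated by RIGA with*

$$\rho>1+\theta,\qquad\lambda\le\frac{2(\rho-1-\theta)}{\rho^2}\,\frac\sigma L.\tag{2.4}$$

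*Then, for each $x\in S\cap\mathcal V\cap\operatorname{dom}f$, the sequence*

$$E_k(x)=A_k\big(f(x^k)-f(x)\big)+H(x,z^k)$$

*is nonincreasing. In particular, for $x^*\in X_*\cap S$ and $k\ge1$,*

$$f(x^k)-f_*\le\frac{4}{\lambda ck^2}\big[cH(x^*,x^0)+f(x^0)-f_*\big].\tag{2.5}$$

*Proof.* Put $v=\lambda\alpha_k^{-1}\nabla f(y^k)$ and $\beta=\langle v,z^k-z^{k+1}\rangle$. Since $z^{k+1}\in C$, the optimality condition for (1.1) reads

$$\langle v+\nabla_1d(z^{k+1},z^k),\,w-z^{k+1}\rangle=0\quad\forall w\in\mathcal V.$$

Taking $w=z^k$ and using (A2), we get

$$\beta=\langle\nabla_1d(z^{k+1},z^k),z^{k+1}-z^k\rangle\ge\sigma\|z^{k+1}-z^k\|^2.\tag{2.6}$$

Taking $w=x$ and using (2.1), we get

$$\langle v,z^k-x\rangle\le H(x,z^k)-H(x,z^{k+1})+(1+\theta)\beta.\tag{2.7}$$

Next apply the gradient inequality at $y^k$ to the points $x^k$ and $x$, with weights $A_k$ and $A_{k+1}-A_k$. By (2.3) and the definition of $y^k$,

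$$A_{k+1}\big(f(y^k)-f(x)\big)\le A_k\big(f(x^k)-f(x)\big)+\langle v,z^k-x\rangle.\tag{2.8}$$

By Lemma 2.1 the segment $[y^k,x^{k+1}]$ lies in $C\cap\mathcal V$. The descent lemma, (2.3), and (2.6) therefore give

$$A_{k+1}\big(f(x^{k+1})-f(y^k)\big)\le-\rho\beta+\frac{L\lambda\rho^2}{2\sigma}\beta.\tag{2.9}$$

Adding (2.7)–(2.9), we obtain

$$E_{k+1}(x)\le E_k(x)-\Big(\rho-1-\theta-\frac{L\lambda\rho^2}{2\sigma}\Big)\beta\le E_k(x).$$

Estimate (2.5) follows because $H\ge0$ and $A_k\ge\lambda k^2/4$. □

The bound on $\lambda$ in (2.4) is largest at $\rho=2(1+\theta)$, which gives the following estimate.

**Corollary 2.1.** *Let $(d,H)\in\mathcal F_\theta(\overline C)$ satisfy (A1) and (A2), and let $x^*\in X_*$. With $\rho=2(1+\theta)$, $\lambda=\sigma/(\rho L)$, and $0<c\le L/(\sigma(1+2\theta))$, RIGA satisfies*

$$f(x^k)-f_*\le\frac{8(1+\theta)L}{\sigma ck^2}\big[cH(x^*,x^0)+f(x^0)-f_*\big].$$

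More can be said when the induced distance is Euclidean. The argument for part (i) below is the one used for Nesterov's method in [5, 12].

**Corollary 2.2.** *In the setting of Corollary 2.1, suppose that $H(x,y)=\eta\|x-y\|_2^2$ with $\eta>0$.*

(i) *The sequence $\{x^k\}$ converges to a point of $X_*$.*

(ii) *Suppose also that $f(x)-f_*\ge\frac m2\operatorname{dist}_2(x,X_*)^2$ on $C\cap\mathcal V$ for some $m>0$, and take $c=L/(\sigma(1+2\theta))$. Then the error is halved within $O\big((1+\theta)\sqrt{1+\eta L/(\sigma m)}\big)$ steps. Restarting with this period therefore gives linear convergence of the function values.*

*Proof.* (i) Theorem 2.1 shows that $\{z^k\}$ is bounded. So is $\{x^k\}$, by Lemma 2.1, and its limit points lie in $X_*$. Let $p,q$ be two of them. Both $E_k(p)$ and $E_k(q)$ converge, and by subtraction so does $\langle p-q,z^k\rangle$. Now

$$A_{k+1}x^{k+1}=A_kx^k+(A_{k+1}-A_k)\big(z^k+\rho(z^{k+1}-z^k)\big).\tag{2.10}$$

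Since $A_k\to\infty$, it follows that $\langle p-q,x^k\rangle$ converges. Hence $p=q$.

(ii) Take the solution nearest to $x^0$ in Corollary 2.1. The error after $k$ steps is then at most $8(1+\theta)\big(1+2\theta+2\eta L/(\sigma m)\big)k^{-2}$ times the initial error. □

## 3. Proximal distances $(d,H)$: Examples.

Let $C=\mathbb R^n_{++}$. Let $\varphi$ be proper, lsc, and convex, with $\operatorname{dom}\partial\varphi=\mathbb R_{++}$. Assume that $\varphi$ is strictly convex and $C^3$ on $\mathbb R_{++}$, with $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$. The $\varphi$-divergences of orders one and two are

$$d_r(x,y)=\sum_jy_j^r\varphi(x_j/y_j),\qquad r=1,2.$$

The classes $\Phi_1$ and $\Phi_2$ of [3] require $1-1/t\le\varphi'(t)\le\log t$ and $1-1/t\le\varphi'(t)\le t-1$, respectively. For acceleration, the lower bound on $\varphi'$ is not needed.

**Proposition 3.1.** (i) *If $\varphi'(t)\le\log t$ for all $t>0$, then $(d_1,K)\in\mathcal F_\theta(\overline C)$ with*

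$$\theta=\sup_{t\ne1}\Big\{\frac1{\varphi'(t)}-\frac t{t-1}\Big\}\in[0,\infty).$$

*On the unit simplex, (A1) and (A2) hold for the norm $\|\cdot\|_1$ with $\sigma=1/(2+2\theta)$.*

(ii) *If $\varphi'(t)\le t-1$ and $\varphi''(t)\ge\sigma>0$ for all $t>0$, then $(d_2,H)\in\mathcal F_\theta(\overline C)$ with $H(x,y)=\frac12\|x-y\|_2^2$ and*

$$\theta=\sup_{t\ne1}\Big\{\frac{t+1}{2\varphi'(t)}-\frac t{t-1}\Big\}\in[0,\infty).$$

*Conditions (A1) and (A2) hold for the norm $\|\cdot\|_2$ with this $\sigma$.*

*Proof.* Since $\varphi'(t)=t-1+O((t-1)^2)$, both expressions in braces are bounded near $t=1$. They tend to $0$ as $t\to0$. They are bounded as $t\to\infty$, in (i) because $\varphi'$ increases, and in (ii) because $\varphi'(t)\ge\sigma(t-1)$ for $t>1$. Thus $0\le\theta<\infty$.

It suffices to check (2.1) in one coordinate. With $t=b/a$, it reads, in the two cases,

$$x\,[\varphi'(t)-\log t]+a\,[t-1-t\varphi'(t)-\theta(t-1)\varphi'(t)]\le0,$$

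$$ax\,[\varphi'(t)-t+1]+a^2\,[\tfrac12(t^2-1)-t\varphi'(t)-\theta(t-1)\varphi'(t)]\le0.$$

In each line the first bracket is nonpositive by hypothesis. The second is nonpositive by the choice of $\theta$, because $(t-1)\varphi'(t)>0$ for $t\neq1$.

In case (ii), $d_2(\cdot,a)$ is $\sigma$-strongly convex. In case (i), (A1) follows from compactness, strict convexity, and $d_1\in\mathcal D(C)$. For (A2), note that $\varphi'(t)\ge(t-1)/((1+\theta)t)$ for $t>1$, while $\varphi'(t)\le t-1$ for $t<1$. Hence, by the Cauchy–Schwarz inequality,

$$\langle\nabla_1d_1(b,a),b-a\rangle\ge\frac1{1+\theta}\sum_j\frac{(b_j-a_j)^2}{a_j+b_j}\ge\frac{\|b-a\|_1^2}{2+2\theta}.\qquad\square$$

*Example 3.1 (multiplicative methods on the simplex).* Let $\varphi'(t)=(1-t^{-p})/p$ with $p\ge1$. Then

$$u_j(v,a)=a_j\big(1+p(v_j+\mu)\big)^{-1/p},$$

where the scalar $\mu$ normalizes the sum. Bernoulli's inequality gives

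$$\frac1{\varphi'(t)}-\frac t{t-1}=p-1+\frac p{t^p-1}-\frac1{t-1}\le p-1,$$

so Corollary 2.1 applies with $\theta=p-1$. For $p>1$ these kernels are outside $\Phi_1$.

*Example 3.2 (logarithmic-quadratic distances).* Let $\varphi_0(t)=t-1-\log t$ and

$$d(x,y)=\mu\sum_jy_j^2\varphi_0(x_j/y_j)+\frac\nu2\|x-y\|_2^2,\qquad\mu,\nu>0.$$

After division of $d$ by $\mu+\nu$, the expression in braces in Proposition 3.1(ii) equals $(\mu-\nu)t/(2(\nu t+\mu))$. Hence Corollaries 2.1 and 2.2 apply with

$$\sigma=\nu,\qquad H(x,y)=\frac{\mu+\nu}2\|x-y\|_2^2,\qquad\theta=\frac{\max\{\mu-\nu,0\}}{2\nu}.$$

The usual restriction $\nu\ge\mu$ is not needed. When $\mathcal V=\mathbb R^n$, the coordinate $u_j(v,a)$ is the positive root of $\nu b^2+((\mu-\nu)a_j+v_j)b-\mu a_j^2=0$.

## 4. Loss of efficiency without relaxation.

**4.1. Statement of the result.** In sections 4.1–4.3, $C=\mathbb R^n_{++}$, $\mathcal V=\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm. We use the sum of two pairs from [3, section 3.3]:

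$$d(x,y)=\sum_j(y_j+y_j^2)\varphi_0(x_j/y_j)+\tfrac12\|x-y\|^2,\qquad H(x,y)=K(x,y)+\|x-y\|^2.\tag{4.1}$$

This pair satisfies (1.2) on $\overline C$ and belongs to $\mathcal F_+(\overline C)$, the smallest class in [3]. Moreover, $d(\cdot,y)$ is smooth and $1$-strongly convex on $C$. Put $\psi(\tau)=\tau+\tau^2$. Then $H(0,y)=\sum_j\psi(y_j)$, and for $a,b\in C$,

$$b=u(v,a)\iff\psi(a_j)=\psi(b_j)+v_jb_j\quad\forall j.\tag{4.2}$$

In particular, (1.2) is an equality at $x=0$.

**Theorem 4.1.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $L,\lambda,c>0$ and $\rho$ satisfy (2.2) and*

$$1\le\rho\le1+\epsilon_0\min\{1,\lambda L\}.$$

*Then there are $\Gamma,\gamma>0$ such that, for every sufficiently large $N$, there exist $n\le N$, a point $x^0\in\mathbb R^n_{++}$, and a convex function $f$ on $\mathbb R^n$ with $L$-Lipschitz gradient and $0\in X_*$, for which RIGA with the distance (4.1) satisfies*

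$$H(0,x^0)\le\Gamma,\qquad f(x^0)-f_*\le\frac\Gamma{N^2},\qquad f(x^N)-f_*\ge\frac\gamma N.$$

*In particular, this holds for $\rho=1$ and all $\lambda,c>0$.*

In the construction, the coordinates of $z^k$ rise one after another and then decay slowly. Each rise allows $A_kf(y^k)$ to increase by a fixed amount, while $H(0,z^k)$ remains bounded. We first study the history of one coordinate. We then obtain $f$ from the following result.

**Lemma 4.1** (see [15, Theorem 4]). *Let $\kappa>0$, and let $(y^i,g^i,f_i)$ be finitely many triples in $\mathbb R^n\times\mathbb R^n\times\mathbb R$ such that*

$$f_i-f_j-\langle g^j,y^i-y^j\rangle\ge\frac1{2\kappa}\|g^i-g^j\|^2\quad\forall i,j.$$

*Then there is a convex function $f$ on $\mathbb R^n$ with $\kappa$-Lipschitz gradient such that $f(y^i)=f_i$ and $\nabla f(y^i)=g^i$ for all $i$.*

**4.2. A traveling profile.** Let $r(\xi)=(1+\xi^2)^{-2}$ for $\xi\le0$, and $r(\xi)=1$ for $\xi\ge0$. For an integer $M\ge1$ and $\epsilon>0$, define sequences indexed by $m\in\mathbb Z$:

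$$\zeta_m=\begin{cases}r(m/M),&m\le0,\\(1+\epsilon)^{-m},&m\ge0,\end{cases}\qquad v_m=\frac{\psi(\zeta_m)-\psi(\zeta_{m+1})}{\zeta_{m+1}}.$$

By (4.2), $\zeta_{m+1}=u(v_m,\zeta_m)$. We have $v_m<0$ for $m<0$, and

$$v_m=\epsilon(1+\zeta_m+\zeta_{m+1})\in[\epsilon,3\epsilon]\quad\text{for }m\ge0.\tag{4.3}$$

Also $\sum_m(1+|m|)\zeta_m<\infty$. For $l\in\mathbb Z$ set

$$G(l)=\sum_mv_m\zeta_{m+l},\qquad T(l)=G(l)+\rho\big(G(l)-G(l-1)\big),\qquad D(l)=\sum_m(v_{m+l}-v_m)^2.$$

Finally, set $P(0)=0$ and, for $l\ge1$,

$$P(l)=-\sum_{m=1}^lT(m),\qquad P(-l)=\sum_{m=1-l}^0T(m).$$

The next lemma is a stationary form of the inequalities in Lemma 4.1, for function values that increase by $s$ at each step.

**Lemma 4.2.** *There is an absolute constant $\epsilon_0\in(0,0.1]$ with the following property. If $0<\kappa\le1$ and $1\le\rho\le1+\epsilon_0\kappa$, then one can choose $M$, $\epsilon$, and $s>0$ such that $\sum_{m<0}v_m^2<\infty$, $60\epsilon^2\le\kappa s$, and*

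$$sl+P(l)\ge\frac{D(l)}\kappa+\frac s2|l|\quad\forall l\in\mathbb Z.\tag{4.4}$$

*Proof.* All implied constants in this proof are absolute. We write $\bar l=\min\{|l|,M\}$.

(i) *The rising part.* Put $r_m=r(m/M)$ and $w_m=(\psi(r_{m+1})-\psi(r_m))/r_{m+1}$. Thus $w_m=-v_m$ for $m<0$, and $w_m=0$ for $m\ge0$.

Let $\chi=(2+1/r)r'$. This function is Lipschitz and vanishes on $\mathbb R_+$. On $\mathbb R_-$ we have $\chi=O((1+|\xi|)^{-1})$, $\chi'=O((1+|\xi|)^{-2})$, and $r^{(j)}/r=O((1+|\xi|)^{-j})$ for $j\le3$. Taylor's formula gives

$$w_m=M^{-1}\chi(m/M)+O\big(M^{-2}(1+|m|/M)^{-2}\big).\tag{4.5}$$

Hence $\sup w_m=O(M^{-1})$, $\sum w_m^2=O(M^{-1})$, and $\sum(w_{m+1}-w_m)^2=O(M^{-3})$. It follows that $\sum_m(w_{m+l}-w_m)^2=O(\bar l^2/M^3)$.

By (4.3), the sequence $v+w$ takes values in $[0,3\epsilon]$ and has total variation at most $5\epsilon$. Therefore, for an absolute constant $\Gamma_1$,

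$$D(l)\le\Gamma_1\bar l^2/M^3+30\epsilon^2|l|.\tag{4.6}$$

(ii) *The limit $\epsilon\to0$.* Telescoping gives $G(1)=0$ and

$$\sum_mw_mr_{m+1}=\sum_{m\ge0}v_m\zeta_{m+1}=2.$$

For fixed $l$, the identity $\zeta_{m+l}=(1+\epsilon)^{1-l}\zeta_{m+1}$ holds for all but at most $|l|$ indices $m\ge0$. By (4.3), the exceptional terms tend to zero with $\epsilon$. Thus, for fixed $M$ and $l$, as $\epsilon\to0$,

$$G(l)\to G^\circ(l):=2-\sum_mw_mr_{m+l},\qquad T(l)\to T^\circ(l):=G^\circ(l)-\rho I(l).$$

Here $G^\circ(1)=0$, and

$$I(l)=G^\circ(l-1)-G^\circ(l)=\sum_mw_m(r_{m+l}-r_{m+l-1}).$$

We have $0\le I(l)\le\sup w_m=O(1/M)$, uniformly in $l$. By (4.5) and convergence of Riemann sums, as $M\to\infty$,

$$MI(l)\to I_0:=\int\chi r'>0\quad\text{for each fixed }l.$$

In the same way, with an integration by parts,

$$M^2\big(I(1)-I(0)\big)\to\int_{-\infty}^0\Big(2+\frac1r\Big)r'r''=\frac12\int_{-\infty}^0\frac{(r')^3}{r^2}>0.\tag{4.7}$$

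We claim that there is an absolute constant $\gamma_0\in(0,0.1]$ such that, whenever $M$ exceeds an absolute constant and $1\le\rho\le1+\gamma_0/M$,

$$T^\circ(0)\ge\frac{2\gamma_0}{M^2},\qquad T^\circ(-l)\ge\frac{2\gamma_0}M,\qquad T^\circ(l)\le-\frac{2\gamma_0}M\quad\forall l\ge1.\tag{4.8}$$

The first inequality follows from (4.7), since $T^\circ(0)=I(1)-I(0)-(\rho-1)I(0)$. The third holds because

$$-T^\circ(l)=\sum_{m=2}^lI(m)+\rho I(l)\ge\min\{I(1),I(2)\}.$$

For the second, write $T^\circ(-l)=\sum_{m=1-l}^1I(m)-\rho I(-l)$. Fix an integer $l_1$ such that $0.9\,l_1I_0\ge I_0+2\sup_{M,l}MI(l)$. For large $M$ we have $0.9I_0\le MI(m)\le1.1I_0$ whenever $|m|\le l_1$. Then $MT^\circ(-l)\ge(1.8-1.21)I_0$ for $1\le l\le l_1$, and $MT^\circ(-l)\ge I_0$ for $l>l_1$. This proves (4.8).

Now fix $M=\lceil M_1/\kappa\rceil$, where the absolute constant $M_1\ge4\Gamma_1/\gamma_0$ is large enough for (4.8) and for $\sup w_m\le0.1$. Set $\epsilon_0=\gamma_0/(2M_1)$. Then $\rho-1\le\gamma_0/M$, as required.

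(iii) *The tails for $\epsilon>0$.* Let $\epsilon\le1/30$ and $q=1/(1+\epsilon)$. The numbers $\zeta_k-q\zeta_{k-1}$ are nonnegative and vanish for $k\ge1$. Since $v_m<0$ for $m<0$, this gives $G(l)\le qG(l-1)$ for $l\ge2$. Starting from $G(1)=0$, we obtain $G(l)\le0$ for $l\ge1$, and so

$$T(l)\le\big((1+\rho)q-\rho\big)G(l-1)\le0\quad\forall l\ge2.$$

For $l\le0$, (4.3) gives

$$G(l)\ge\epsilon\sum_{k\ge0}q^k-\sum_mw_mr_{m+l}\ge1-\sum_mw_mr_{m+l}.$$

The last sum does not depend on $\epsilon$, and it tends to $0$ as $l\to-\infty$. Moreover, $|G(l)-G(l-1)|\le2\sup|v_m|\le0.2$. Hence $T(l)\ge1/2$ for all $l\le-l_0$, where $l_0$ is independent of $\epsilon$.

For the finitely many $l$ with $-l_0<l\le M$, we use $T(l)\to T^\circ(l)$ and (4.8). Thus, for all small $\epsilon$,

$$T(0)\ge\frac{\gamma_0}{M^2},\quad T(l)\ge\frac{\gamma_0}M\ \ (l<0),\quad T(l)\le-\frac{\gamma_0}M\ \ (1\le l\le M),\quad T(l)\le0\ \ (l>M).$$

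(iv) *Conclusion.* Set $s=\gamma_0/(8M^2)$. The last display gives $P(l)\ge4s\bar l^2$ for all $l$, and $P(l)\ge4s|l|$ for $l<0$. Decrease $\epsilon$ if necessary so that $60\epsilon^2\le\kappa s$. By (4.6) and the choice of $M$,

$$D(l)/\kappa\le\tfrac12P(l)+\tfrac12s|l|.$$

Also $sl+\frac12P(l)\ge s|l|$ for either sign of $l$. Together these give (4.4). □

**4.3. Proof of Theorem 4.1.** Replacing $(f,\lambda,c)$ by $(\lambda f,1,\lambda c)$ does not change the iterates. We may therefore take $\lambda=1$ and seek a function with $\kappa$-Lipschitz gradient, where $\kappa=\min\{1,L\}$. Put $t_k=1/\alpha_k$. By (2.3),

$$A_{k+1}=t_k^2,\qquad A_{k+1}-A_k=t_k,\qquad\tfrac12\le t_{k+1}-t_k\le1.$$

Fix the profile given by Lemma 4.2. We shall choose constants $J\in\mathbb N$, $\eta\in(0,0.1]$, $R\in\mathbb N$, and $B\ge4$, in this order and independently of $N$. Throughout, $N$ is large. Set

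$$W=\lfloor\eta N\rfloor,\qquad k_0=N-W,\qquad t=t_{k_0}.$$

Then $N/4\le t\le t_0+N$, and $t\le t_k\le(1+4\eta)t$ for $k_0\le k\le N$.

*Step 1. The trajectory.* We prescribe vectors $z^k>0$ and $g^k$ for $0\le k\le N$ such that $z^{k+1}=u(t_kg^k,z^k)$ for $k<N$. The points $x^k,y^k$ are then defined by the first and third lines of (1.3). We begin with two blocks of coordinates.

The first block is indexed by $p=-J,\dots,W+J$. For $k\ge k_0$ we set

$$z^k_p=\zeta_{k-k_0-p},\qquad g^k_p=v_{k-k_0-p}/t_k.$$

The second block consists of $R$ identical coordinates, with $z^k_p=1$ and $g^k_p=0$ for $k\ge k_0$.

For $k<k_0$ the gradient is constant: $g^k_p=-\omega_p/t$, where $\omega_p=1/(2+|p|)$ in the first block and $\omega_p=\kappa/4$ in the second. We determine $z^k$ backward from $z^{k_0}$ by

$$\psi(z_p^k)=\psi(z_p^{k+1})-(t_k/t)\,\omega_pz_p^{k+1}.$$

The right-hand side is positive, so $0<z^k_p<z_p^{k+1}\le1$. Since $\psi'\le3$ on $[0,1]$, we also have $t_kz_p^{k+1}\le3t(z_p^{k+1}-z_p^k)/\omega_p$. Summing this in (2.10) and using $\rho\le2$ gives

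$$A_{k_0}x_p^{k_0}\le(A_0+6t/\omega_p)\,z_p^{k_0}.$$

As long as a coordinate of $z^k$ has been nondecreasing, Lemma 2.1 shows that $x_p^k\le y_p^k\le x_p^{k+1}$. Since $A_{k_0}=t^2-t$ and $y^{k_0}_p\le x^{k_0}_p+z^{k_0}_p/t$, we conclude that

$$0<x^i_p\le y^i_p\le y_p^{k_0}=O\Big(\frac{z_p^{k_0}}{\omega_pt}\Big)\quad\forall i\le k_0.\tag{4.9}$$

Let $|\cdot|_1$ denote the $\ell_1$-norm of the first block. By (4.9), and then by (2.10),

$$|x^i|_1\le|y^i|_1=O(1/t)\quad(i\le k_0),\qquad|x^k|_1=O(\eta)\quad(k_0\le k\le N).\tag{4.10}$$

The constants here do not depend on $J,\eta,R$, or $N$.

Next we prescribe provisional function values $F_k$. Let $\xi_k$ be the common value of the second-block coordinates of $y^k$, and let $\bar\xi=(\xi_{k_0-1}+\xi_{k_0})/2$. Put

$$F_k=\begin{cases}\langle g^0,y^k\rangle+R\kappa\bar\xi/(4t),&k<k_0,\\ s(k-k_0)/t^2,&k\ge k_0.\end{cases}$$

We shall prove that

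$$Q(i,j):=t^2\Big(F_i-F_j-\langle g^j,y^i-y^j\rangle-\frac{\|g^i-g^j\|^2}{2\kappa}\Big)\ge0\quad\forall i,j\le N.$$

If $i,j<k_0$, then $Q(i,j)=0$.

*Step 2. The case $i,j\ge k_0$.* Let $\delta_J=\sum_{|m|>J}\zeta_m$. For $k_0\le j,k\le N$ we have $t_j\langle g^j,z^k\rangle=G(k-j)+O(\delta_J)$. By (1.3),

$$y^k-y^{k-1}=\frac{z^k-x^k}{t_k}+\rho\,\frac{z^k-z^{k-1}}{t_{k-1}}.$$

The sequences $G$ and $v$ are bounded. Using (4.10), we obtain, uniformly for $j\ge k_0$ and $k_0<k\le N$,

$$t^2\langle g^j,y^k-y^{k-1}\rangle=T(k-j)+O(\delta_J+\eta).$$

Choose $J$ large and $\eta$ small so that this error is at most $s/8$ in absolute value. Summation gives

$$t^2\langle g^j,y^i-y^j\rangle\le-P(i-j)+\tfrac s8|i-j|.\tag{4.11}$$

By (4.3),

$$\|t_jg^j\|^2\le\sum_{m<0}v_m^2+9\epsilon^2(J+1+j-k_0).\tag{4.12}$$

For large $N$ this is $O(W)$. Since $|t_i-t_j|\le|i-j|\le W$, it follows that

$$t^2\|g^i-g^j\|^2\le2D(i-j)+2\frac{|i-j|^2}{t^2}\|t_jg^j\|^2\le2D(i-j)+O(\eta^2)|i-j|.$$

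Decrease $\eta$ so that the last term is at most $\kappa s|i-j|/4$. Combining this with (4.4) and (4.11), we get

$$Q(i,j)\ge\tfrac s4|i-j|\quad\forall i,j\ge k_0.\tag{4.13}$$

The constants $J$ and $\eta$ are now fixed.

*Step 3. The mixed cases.* In this step, $O(1)$ is independent of $R$ and $N$. Put $b_j=t^2(\langle g^j,y^j\rangle-F_j)$.

For $j\ge k_0$ and $i\le k_0$, (4.10) gives $t^2|\langle g^j,y^i\rangle|=O(1)$. Hence (4.13) with $i=k_0$ implies $b_j\ge s(j-k_0)/4-O(1)$. Since $9\epsilon^2/\kappa\le s/4$, we deduce from (4.12) that

$$\min\{t^2F_j,\,b_j\}\ge t^2\|g^j\|^2/\kappa-O(1)\quad\forall j\ge k_0.\tag{4.14}$$

Treating the two blocks separately, we also have

$$\frac{t^2\|g^j-g^0\|^2}{2\kappa}\le\frac{t^2\|g^j\|^2}\kappa+\frac{R\kappa}{32}+O(1)\quad\forall j\ge k_0.\tag{4.15}$$

The sequence $\xi_k$ is nondecreasing. For $p$ in the second block, (4.9) gives $\xi_{k_0}-\xi_{k_0-1}\ge(1-x_p^{k_0})/t\ge1/(2t)$. Consequently,

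$$t(\bar\xi-\xi_i)\ge\tfrac14,\qquad t(\xi_j-\bar\xi)\ge\tfrac14\qquad\text{for }i<k_0\le j.$$

Fix such $i$ and $j$. The first of these inequalities and (4.10) give $t^2F_i\ge R\kappa/16-O(1)$. Thus, by (4.14) and (4.15),

$$Q(i,j)=t^2F_i+b_j-t^2\langle g^j,y^i\rangle-\frac{t^2\|g^j-g^0\|^2}{2\kappa}\ge\frac{R\kappa}{32}-O(1).$$

For the reverse pair, the first block makes a nonpositive contribution to $\langle g^0,y^j\rangle$. Hence

$$Q(j,i)\ge t^2F_j+\frac{R\kappa}4\,t(\xi_j-\bar\xi)-\frac{t^2\|g^j-g^0\|^2}{2\kappa}\ge\frac{R\kappa}{32}-O(1).$$

We fix $R$ so large that both bounds are nonnegative.

*Step 4. The minimizer.* Constants may now depend on $R$. For $k<k_0$, the numbers $t^2F_k$, $b_k$, and $t^2\|g^k\|^2$ are bounded independently of $N$, by (4.9). Hence (4.14) holds for all $0\le j\le N$.

Add one last coordinate. Its initial value is $B$, and its gradient component is $1/t^2$ at every step. By (4.2), its $z$-value decreases by at most $t_k/t^2$ at step $k$, and $\sum_{k\le N}t_k/t^2\le t_N^2/t^2\le2$. Therefore its $z$-, $x$-, and $y$-values lie in $[B-2,B]$. Denote its $y$-value by $\hat y_k$. We keep the notation $x^k,y^k,z^k,g^k$ for the extended vectors and set

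$$f_k=F_k+(\hat y_k-B/2)/t^2.$$

This adds an affine function to the data, so the inequalities $Q(i,j)\ge0$ are unaffected. Moreover,

$$t^2f_k\ge t^2F_k+B/2-2,\qquad t^2\big(\langle g^k,y^k\rangle-f_k\big)=b_k+B/2.$$

By (4.14), we can choose $B$ independently of $N$ so that both quantities are at least $t^2\|g^k\|^2/(2\kappa)$. These are exactly the two inequalities needed to add the triple $(0,0,0)$ to the family $(y^k,g^k,f_k)$.

Lemma 4.1 now gives a convex function $f$ with $\kappa$-Lipschitz gradient that interpolates these data. Since $f(0)=0$ and $\nabla f(0)=0$, we have $0\in X_*$ and $f_*=0$. By induction, RIGA started at $z^0$ follows the prescribed trajectory.

It remains to collect the bounds. The dimension is $W+2J+R+2\le N$. We have

$$H(0,x^0)\le2\sum_m\zeta_m+2R+\psi(B),\qquad f(x^0)=f_0=O(t^{-2}).$$

Finally, $x^N-y^N=(x^N-z^N)/t_N$, so the gradient inequality at $y^N$ gives

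$$f(x^N)\ge f_N+\frac{\langle g^N,x^N-z^N\rangle}{t_N}\ge\frac{sW-O(1)}{t^2}.$$

Since $W=\lfloor\eta N\rfloor$ and $t\le t_0+N$, this is at least $\gamma/N$ for some $\gamma>0$ and all large $N$. □

**4.4. Sharpness of the step-size rule.** Call parameters $(\rho,\lambda,c)$ satisfying (2.2) *accelerating* for $L$ if there is a sequence $e_k=o(1/k)$ such that

$$f(x^k)-f_*\le e_k\big[H(x^*,x^0)+f(x^0)-f_*\big].$$

We require this in every dimension, for every problem (M) with Lipschitz constant $L$, every $x^*\in X_*$, every starting point, and every $(d,H)\in\mathcal F_0(\overline C)$ with $d(\cdot,a)$ $1$-strongly convex. The normalization $\sigma=1$ loses nothing, since $d$, $H$, $\lambda$, and $1/c$ can be rescaled together.

**Theorem 4.2.** *There is an absolute constant $\Lambda$ such that, for all $L,\lambda,c>0$ and $\rho\ge1$ satisfying (2.2), the following hold.*

(i) *If $\lambda L\le2(\rho-1)/\rho^2$, the parameters are accelerating, with $e_k=O(k^{-2})$.*

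(ii) *If $\lambda L>\Lambda(\rho-1)/\rho^2$, the parameters are not accelerating.*

*Proof.* Part (i) follows from Theorem 2.1. For (ii), take $\Lambda=20/\epsilon_0$.

Suppose first that $\rho\lambda L<5$. Then $\Lambda(\rho-1)<5\rho$, so $\rho<2$. Since also $\lambda L<5$,

$$\rho-1<4\lambda L/\Lambda\le\epsilon_0\min\{1,\lambda L\},$$

and Theorem 4.1 applies.

Suppose now that $\rho\lambda L\ge5$, and normalize to $\lambda=1$ as before. Take $C=\mathcal V=\mathbb R$, $d(x,y)=H(x,y)=\frac12(x-y)^2$, $f(x)=Lx^2/2$, and $x^0=1$. With $Y_k=t_ky^k$, the iteration becomes

$$z^{k+1}=z^k-LY_k,\qquad x^{k+1}=\frac{1-\rho L}{t_k}Y_k,\qquad Y_{k+1}=\frac{t_k}{t_{k+1}}(1-\rho L)Y_k+z^{k+1}.$$

Initially $z^0/Y_0=\alpha_0\le1/\rho\le L$. If $z^k/Y_k\in[0,L]$, then $z^{k+1}/Y_k\in[-L,0]$. Since $t_k/t_{k+1}\ge1/2$, we get $Y_{k+1}/Y_k\le-2$, and therefore $z^{k+1}/Y_{k+1}\in[0,L]$. Thus $|Y_k|\ge2^k$ for all $k$, and $f(x^k)\to\infty$. □

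*Remark 4.1.* Theorem 4.1 is a worst-case statement in which $f$ and $n$ depend on $N$. It does not determine the asymptotic rate of IGA on a fixed problem. Nor does it say that IGA fails for every non-Bregman distance. If (1.2) holds with an additional term $-\frac\delta2\|b-a\|^2$ on the right, the proof of Theorem 2.1 works with $\rho=1$ and $\lambda\le\delta/L$. For the pair (4.1) no such term is available, and relaxation takes its place.

## REFERENCES

[1] Z. Allen-Zhu and L. Orecchia, *Linear coupling: An ultimate unification of gradient and mirror descent*, in Proceedings of the 8th Innovations in Theoretical Computer Science Conference, 2017.

[2] A. Auslender and M. Teboulle, *Interior gradient and epsilon-subgradient descent methods for constrained convex minimization*, Math. Oper. Res., 29 (2004), pp. 1–26.

[3] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim., 16 (2006), pp. 697–725.

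[4] A. Auslender, M. Teboulle, and S. Ben-Tiba, *Interior proximal and multiplier methods based on second order homogeneous kernels*, Math. Oper. Res., 24 (1999), pp. 645–668.

[5] R. I. Boţ, J. Fadili, and D.-K. Nguyen, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, preprint, arXiv:2510.22715, 2025.

[6] A. d'Aspremont, D. Scieur, and A. Taylor, *Acceleration methods*, Found. Trends Optim., 5 (2021), pp. 1–245.

[7] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Program., 194 (2022), pp. 41–83.

[8] P. P. B. Eggermont, *Multiplicative iterative algorithms for convex programming*, Linear Algebra Appl., 130 (1990), pp. 25–42.

[9] O. Fercoq and P. Richtárik, *Accelerated, parallel, and proximal coordinate descent*, SIAM J. Optim., 25 (2015), pp. 1997–2023.

[10] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, preprint, arXiv:2307.11291, 2023.

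[11] F. Hanzely, P. Richtárik, and L. Xiao, *Accelerated Bregman proximal gradient methods for relatively smooth convex optimization*, Comput. Optim. Appl., 79 (2021), pp. 405–440.

[12] U. Jang and E. K. Ryu, *Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof*, preprint, arXiv:2510.23513, 2025.

[13] J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas, and E. K. Ryu, *Mirror duality in convex optimization*, preprint, arXiv:2311.17296, 2023.

[14] M. Schmidt, N. Le Roux, and F. Bach, *Convergence rates of inexact proximal-gradient methods for convex optimization*, in Advances in Neural Information Processing Systems 24, 2011.

[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

[16] M. Teboulle, *Convergence of proximal-like algorithms*, SIAM J. Optim., 7 (1997), pp. 1069–1083.

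[17] P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, University of Washington, 2008.

[18] S. Yagishita and M. Ito, *Proximal gradient-type method with generalized distance and convergence analysis without global descent lemma*, preprint, arXiv:2505.00381, 2025.

[19] Y. Yamashita, S. Takahashi, and A. Takeda, *Accelerated Bregman proximal gradient methods from dual geometric perspectives*, preprint, arXiv:2609.34773, 2026.
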